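\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,fullpage}

\newcommand{\sL}{\mathscr L}
\newcommand{\sJ}{\mathscr J}
\newcommand{\sP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\tr}{trace}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bO}{\mathbf O}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bd}{\mathbf d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
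\newtheorem{remark}{Remark}

\title[Best Constants for the Operator-Valued Riccati Equation]{Best Constants for the Operator-Valued Riccati Equation of a Stable System and the Worst-Case Penalty Threshold for Control Device Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how sensitive the solution of $\bA\bX+\bX\bA^*-\bX\bG\bX+\bQ=\mathbf 0$ can be to the control operator $\bG$, when $\bG$ and $\bQ$ are bounded and nonnegative and $\bA$ generates a semigroup bounded by $Me^{-\alpha t}$. The solution is globally Lipschitz in $\bG$ with constant $27M^4\norm{\bQ}^2/(128\alpha^3)$. For $\bG=\bB\bB^*$, it is globally Lipschitz in $\bB$ with constant $M^3\norm{\bQ}^{3/2}/(3\sqrt3\,\alpha^2)$. Both constants are best possible for every $M$ and $\alpha$, already for $3\times3$ matrices. We also find the best bounds for all derivatives in nonnegative directions and, for $M=1$, characterize the limits of the cost curves obtained by raising the gain uniformly. We then obtain the exact worst-case penalty that makes the minimizer of a penalized weighted trace problem unique, over device families whose derivative has a given Lipschitz constant. Below this penalty, a dilate of any nonempty compact set in $\mathbb R^d$ can be the set of minimizers. If the trace of $\bG$ is constrained instead, no decay rate and no penalty can guarantee uniqueness.
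\end{abstract}

\maketitle

\section{Introduction}
This work asks how much penalization is needed to make an optimal sensor or actuator (a \emph{control device}) unique. The answer comes from an extremal problem for the Riccati equation. Let $\bA$ generate a $C_0$-semigroup on a Hilbert space $H$ with
\begin{equation}\label{eq:stab}
 \norm{\bS(t)}\le Me^{-\alpha t},\qquad t\ge0,
\end{equation}
where $M\ge1$ and $\alpha>0$. For bounded nonnegative operators $\bQ$ and $\bG$, consider the linear quadratic regulator problem
\begin{equation}\label{eq:lqr}
 (z,\bX(\bG)z)=\min_{u\in L^2(\mathbb R_+;H)}\int_0^{\infty}\left[(\zeta(t),\bQ\zeta(t))+\norm{u(t)}^2\right]dt
\end{equation}
subject to
$$
 \zeta'=\bA^*\zeta+\bG^{1/2}u,\qquad \zeta(0)=z.
$$
The operator $\bX=\bX(\bG)$ is the nonnegative solution of
\begin{equation}\label{eq:are}
 \bA\bX+\bX\bA^*-\bX\bG\bX+\bQ=\mathbf 0 .
\end{equation}
An actuator $\bB$ with control weight $\mathbf R$ gives $\bG=\bB\mathbf R^{-1}\bB^*$, and a sensor enters the K\'alm\'an filter in the same way. When the device depends on a parameter $p$ in a Hilbert space $\sP$, one minimizes $\Phi(\bG_p)$, where
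$$
 \Phi(\bG):=\tr(\bX(\bG)\bW)
$$
and $\bW\ge0$ is a weight.

Problems of this type go back to Bensoussan \cite{bensoussan} for sensors, and the corresponding theory for actuators was developed by Morris \cite{morris}. Much less is known about uniqueness than about existence. Belabbas \cite{belabbas} proved generic uniqueness in finite dimensions when $\bG$ ranges over a small multiple of the orthogonal projections of a given rank. For general families $\bG_p$, Cheung \cite{cheung} studied the two functionals
$$
 \mathcal J_\beta(p):=\Phi(\bG_p)+\frac\beta2\norm{p}^2,
 \qquad
 \widetilde{\mathcal J}_\beta(p):=\Phi(\bG_p)+\frac\beta2\left[\tr(\bG_p)-\gamma\right]^2 .
$$
He states that the first has a unique minimizer when $\beta$ is large, and that the second does when $\alpha$ and $\beta$ are both large.

Cheung's arguments rest on the estimate
\begin{equation}\label{eq:cheung}
 \norm{\bX(\bG_1)-\bX(\bG_2)}_1\le\frac{M^6}{8\alpha^3}\norm{\bQ}_1^2\norm{\bG_1-\bG_2},
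\end{equation}
which appears in the proof of \cite[Lemma 3]{cheung}. This is an unusual kind of perturbation bound. The classical bounds \cite{kenney,sun}, their discrete-time successors \cite{mania,perdomo,newton}, and the recent sensitivity analysis for actuator supports \cite{azmi} are expressed through the solution or the closed loop of a nominal problem. In contrast, \eqref{eq:cheung} is global, uses only open-loop data, and does not depend on the size of $\bG_1$ or $\bG_2$. Its derivation, however, assumes that the closed-loop semigroup satisfies \eqref{eq:stab} with the same constants, and this can fail. It is therefore natural to ask whether such a bound holds at all, and what its best form is.

We show that it does hold, and that the correct factor in place of $M^6/8$ is $27M^4/128$ (Theorems \ref{thm:upper} and \ref{thm:sharp}). Thus \eqref{eq:cheung} is false for $M^2<27/16$, and its power of $M$ is too large. The number $27/128$ is the case $n=1$ of
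\begin{equation}\label{eq:cn}
 C_n:=\frac{2(2n+1)^{2n+1}}{(2n+2)^{2n+2}},
\end{equation}
which we prove to be the best constant for the $n$th Taylor coefficient of $\bX$ in a nonnegative direction. We also find the best Lipschitz constant with respect to $\bB$. To our knowledge, none of these constants was known, even for matrices. The worst case for $C_n$ is approached at high gain, by a device whose transfer function has a zero at $\alpha/(2n+1)$. For $M=1$ we go further and describe all limits of the cost curves $s\mapsto(z,\bX(\bG+s\bI)z)$. They are exactly the Stieltjes functions dominated by the solution of the scalar Riccati equation (Theorem \ref{thm:curves}).

These results determine how far the two uniqueness statements can be taken. Suppose that $\bQ$ is trace class and that the derivative of $p\mapsto\bG_p$ is $L$-Lipschitz. Then $\mathcal J_\beta$ is strictly convex as soon as
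$$
 \beta\ge\frac{27}{128}\,\frac{M^4L}{\alpha^3}\norm{\bQ}\norm{\bQ}_1\norm{\bW}>0 .
$$
No bound on $\bG_p$ or on its first derivative is needed. For every smaller $\beta>0$ there are examples, with $\bQ$ and $\bW$ of rank one, whose minimizers form a dilate of any prescribed nonempty compact set in $\mathbb R^d$ (Theorem \ref{thm:threshold}). For $\widetilde{\mathcal J}_\beta$ there is no threshold: any nonempty closed set in $\mathbb R^d$ can be the set of minimizers for all $\alpha$ and $\beta$ at once (Theorem \ref{thm:constraint}).

Several ingredients are classical. These are the input-output formula for $\bX$ (see \cite{weiss}), the convexity of $\bX$ in $\bG$ (see \cite{freiling,darivandi} for matrices), the role of right half-plane zeros in cheap control \cite{francis,qiu}, and the functional model of a dissipative matrix \cite{nagy}. Our observation is that a scalar completion of squares gives bounds that are uniform in $\bG$, and that cheap control realizes its cases of equality.

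We fix notation in \S\ref{sec:notation}, prove the upper bounds in \S\ref{sec:upper}, and construct the extremal systems in \S\ref{sec:extremal}. The two optimization problems are treated in \S\ref{sec:problem1} and \S\ref{sec:problem2}, and \S\ref{sec:discussion} records what remains open.

\section{Notation}\label{sec:notation}
The state space $H$ is a separable complex Hilbert space, possibly of finite dimension. Inner products are linear in the second argument, and $bc^*$ is the operator $z\mapsto(c,z)b$. An operator norm carries no subscript.

\subsection{Traces and Weights}
The trace norm is $\norm{\bT}_1:=\tr|\bT|$, and $\sJ_2(H)$ is the space of Hilbert--Schmidt operators with norm $\norm{\cdot}_2$. The symbol $\norm{\cdot}_*$ stands for either the operator norm or the trace norm. If $\bT$ is self-adjoint and $\norm{\bT}_*<\infty$, then
\begin{equation}\label{eq:dom}
 \pm\bT\le\bT_0\quad\Longrightarrow\quad\norm{\bT}_*\le\norm{\bT_0}_* .
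\end{equation}
For the trace norm, this follows by summing over an eigenbasis of $\bT$.

Throughout, $\bQ,\bW\in\sL(H)$ are nonnegative and nonzero. Whenever $\Phi$ appears, we assume that
$$
 \omega:=\min\left\{\norm{\bQ}_1\norm{\bW},\ \norm{\bQ}\norm{\bW}_1\right\}<\infty .
$$
Suppose that $\bT_0\ge0$ satisfies $\tr(\bW^{1/2}\bT_0\bW^{1/2})\le C\omega$ for all such $\bW$. Taking $\bW=zz^*$ or $\bW=\bI$ then gives
\begin{equation}\label{eq:weights}
 \norm{\bT_0}_*\le C\norm{\bQ}_* .
\end{equation}

\subsection{Stable Generators and Scaling}
We write $\bA\in\cA(M,\alpha)$ if $\bA$ generates a $C_0$-semigroup satisfying \eqref{eq:stab}. For such $\bA$ and bounded $\bG\ge0$, equation \eqref{eq:are}, understood weakly on $\mathcal D(\bA^*)$, has exactly one bounded nonnegative solution, and this solution satisfies \eqref{eq:lqr} \cite[Theorems 6.2.4 and 6.2.7]{curtain}.

Dividing $\bA,\bG,\bQ$ by $\alpha$ leaves $\bX$ unchanged. Replacing $(\bQ,\bG)$ by $(\bQ/q,q\bG)$ divides $\bX$ by $q$. Our estimates are invariant under both operations, so in their proofs we may take the system to be \emph{normalized}, meaning that $\alpha=1$ and $\norm{\bQ}=1$.

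\subsection{Regular Families of Control Devices}\label{sec:regular}
Since $\bG_p$ is self-adjoint, derivatives in $p$ are real-linear, and we regard $\sP$ as a real Hilbert space. We call a family $\bG_p\ge0$, $p\in\mathbb R^d$, \emph{regular} if
\begin{enumerate}[i)]
 \item it is injective and smooth in the trace norm;
 \item it is bounded in that norm, together with its first two derivatives;
 \item $\norm{\bd\bG_p(v)}_2\ge c_0|v|$ for all $p,v\in\mathbb R^d$ and some $c_0>0$.
\end{enumerate}
The last condition makes $\bd\bG_p^*\bd\bG_p$ uniformly invertible. Regular families therefore satisfy the hypotheses placed on $\bG_p$ in \cite[\S3.4]{cheung}.

Two auxiliary objects will be used to build such families. The first is $\psi_p:=\psi(\cdot-p)$, where $\psi$ is a Gaussian of norm one in $L^2(\mathbb R^d)$. Along any smooth curve $b$ of real unit vectors we have $\norm{(bb^*)'}_2^2=2\norm{b'}^2$, so $\psi_p\psi_p^*$ is regular. The second is, for each closed set $\Sigma\subset\mathbb R^d$, a smooth function $\vartheta_\Sigma:\mathbb R^d\to[0,1]$ with bounded derivatives and zero set $\Sigma$. It is obtained by summing, with rapidly decreasing coefficients, bump functions for countably many balls whose union is the complement of $\Sigma$.

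\section{The Operator-Valued Riccati Equation and Its Sensitivity}\label{sec:upper}
The estimates of this section make no use of the closed-loop semigroup. The system is normalized except in the statement of Theorem \ref{thm:upper}.

\subsection{The Input-Output Representation}
For $z\in H$ and $u\in L^2(\mathbb R_+;H)$, set
$$
 (\bO z)(t):=\bQ^{1/2}\bS^*(t)z,\qquad
 (\bF u)(t):=\frac1M\int_0^t\bQ^{1/2}\bS^*(t-\tau)u(\tau)\,d\tau .
$$
Then $\norm{\bF}\le1$. Operators on $H$ act pointwise on $L^2(\mathbb R_+;H)$, and the cost in \eqref{eq:lqr} is $\|\bO z+M\bF\bG^{1/2}u\|^2+\norm u^2$. For any bounded $\bT$, the minimum of $\norm{y+\bT u}^2+\norm u^2$ over $u$ is $(y,(\bI+\bT\bT^*)^{-1}y)$. Hence
\begin{equation}\label{eq:rep}
 \bX(\bG)=\bO^*\cR_\bG\bO,\qquad \cR_\bG:=(\bI+M^2\bF\bG\bF^*)^{-1}.
\end{equation}
The right side is analytic in $\bG$ on a neighborhood of the nonnegative cone, and we use it to define derivatives. If $\bQ$ is trace class, then $\bO$ is Hilbert--Schmidt and $\bX$ is analytic with values in the trace class. For self-adjoint $\bD$ we have
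\begin{equation}\label{eq:dX}
 -\bd\bX_\bG(\bD)=M^2\bO^*\cR_\bG\bF\bD\bF^*\cR_\bG\bO ,
\end{equation}
so the map $\bD\mapsto-\bd\bX_\bG(\bD)$ preserves order.

To treat weighted traces, let these operators act column by column on $L^2(\mathbb R_+;\sJ_2(H))$, and put
$$
 y_0(t):=(M^2\omega)^{-1/2}\,\bQ^{1/2}\bS^*(t)\bW^{1/2}.
$$
Then $\norm{y_0(t)}_2\le e^{-t}$ and
\begin{equation}\label{eq:Phi}
 \frac{\Phi(\bG)}{M^2\omega}=(y_0,\cR_\bG y_0)
 =\max_y\left\{2\operatorname{Re}(y_0,y)-\norm y^2-M^2(\bF^*y,\bG\bF^*y)\right\}.
\end{equation}
As a maximum of affine functions, $\Phi$ is convex on the nonnegative cone.

\subsection{An Open-Loop Inequality}
All of our constants come from the following one-parameter family of inequalities.

\begin{lemma}\label{lem:key}
For $0\le a\le1$ and $y\in L^2(\mathbb R_+;\sJ_2(H))$,
$$
 (1-a^2)\norm{\bF^*y}^2+(1+a)|(y_0,y)|^2\le\norm y^2 .
$$
\end{lemma}
\begin{proof}
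Let $v(t):=\int_t^\infty e^{-(\tau-t)}\norm{y(\tau)}_2\,d\tau$. Then $v\in H^1(\mathbb R_+)$ and $v-v'=\norm{y(\cdot)}_2$. By \eqref{eq:stab}, we have $\norm{(\bF^*y)(t)}_2\le v(t)$ and $|(y_0,y)|\le v(0)$. Since $2\int_0^\infty vv'\,dt=-v(0)^2$,
$$
 \norm y^2=\int_0^\infty(v-v')^2dt=\int_0^\infty(v'+av)^2dt+(1-a^2)\int_0^\infty v^2dt+(1+a)v(0)^2 .
$$
Dropping the first term on the right proves the claim.
\end{proof}

We first apply this to the first derivative of $\Phi$.

\begin{lemma}\label{lem:first}
For every bounded $\bG\ge0$,
$$
 -\bd\Phi_\bG(\bI)<\frac{27}{128}M^4\omega
 \qquad\text{and}\qquad
 -\bd\Phi_\bG\left(\tfrac34\bI+M^2\bG\right)\le\frac16M^4\omega .
$$
\end{lemma}
\begin{proof}
Put $y:=\cR_\bG y_0$. Then $-\bd\Phi_\bG(\bD)=M^4\omega(\bF^*y,\bD\bF^*y)$, and
$$
 m:=(y_0,y)=\norm y^2+M^2\|\bG^{1/2}\bF^*y\|^2 .
$$
Lemma \ref{lem:key} now gives
\begin{equation}\label{eq:star}
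 (1-a^2)\norm{\bF^*y}^2+M^2\|\bG^{1/2}\bF^*y\|^2\le m-(1+a)m^2\le\frac1{4(1+a)} .
\end{equation}
The choice $a=1/2$ is the second assertion. The choice $a=1/3$ gives $\norm{\bF^*y}^2\le27/128$. If equality held, \eqref{eq:star} would force $\bG^{1/2}\bF^*y=0$, and hence $y=y_0$. But $\norm{(\bF^*y_0)(t)}_2\le e^{-t}/2$, so $\norm{\bF^*y_0}^2\le1/8$. The inequality is therefore strict.
\end{proof}

For higher derivatives, let $0\le\bD\le\bI$ and define
$$
 \bK:=\cR_\bG^{1/2}\bF\bD\bF^*\cR_\bG^{1/2},\qquad \xi:=\cR_\bG^{1/2}y_0 .
$$
Then $0\le\bK\le\bI$. We call the spectral measure $\nu$ of $\bK$ at the vector $\xi$ the \emph{response measure} of $(\bA,\bQ,\bW,\bG,\bD)$. By \eqref{eq:rep}, for $s>-1$,
\begin{equation}\label{eq:response}
 \Phi(\bG+M^{-2}s\bD)=M^2\omega\,\varphi_\nu(s),
 \qquad \varphi_\nu(s):=\int_{[0,1]}\frac{d\nu(x)}{1+sx}.
\end{equation}

\begin{lemma}\label{lem:measure}
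Every response measure satisfies
\begin{equation}\label{eq:scalar}
 \varphi_\nu(s)\le\frac1{1+\sqrt{1+s}}
\end{equation}
for $-1<s\le0$. Moreover, $\int x^n\,d\nu\le C_n$ for all $n\ge1$, with $C_n$ as in \eqref{eq:cn}.
\end{lemma}
\begin{proof}
Let $0<a\le1$ and $\sigma:=1-a^2$. Apply Lemma \ref{lem:key} to $y=\cR_\bG^{1/2}h$. Since $\cR_\bG\le\bI$, we obtain
$$
 (1+a)|(\xi,h)|^2\le(h,(\bI-\sigma\bK)h).
$$
For $h=(\bI-\sigma\bK)^{-1}\xi$ this reads $(1+a)\varphi_\nu(-\sigma)^2\le\varphi_\nu(-\sigma)$, which proves \eqref{eq:scalar}. If $a<1$, it follows that
$$
 \int x^n\,d\nu\le\varphi_\nu(-\sigma)\max_{x\ge0}x^n(1-\sigma x)\le\frac{n^n}{(1+a)(n+1)^{n+1}\sigma^n}.
$$
At $a=1/(2n+1)$ we have $\sigma=4n(n+1)/(2n+1)^2$, and the right side equals $C_n$.
\end{proof}

\subsection{Lipschitz Continuity Uniformly in the Gain}
We now pass from weighted traces to norms.

\begin{theorem}\label{thm:upper}
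Assume that $\bA\in\cA(M,\alpha)$, $\bQ\ge0$, and $\norm{\bQ}_*<\infty$.
\begin{enumerate}[(a)]
\item For all bounded $\bG_1,\bG_2\ge0$,
$$
 \norm{\bX(\bG_1)-\bX(\bG_2)}_*\le\frac{27}{128}\frac{M^4}{\alpha^3}\norm{\bQ}\norm{\bQ}_*\norm{\bG_1-\bG_2}.
$$
\item For every Hilbert space $U$ and all $\bB_1,\bB_2\in\sL(U;H)$,
$$
 \norm{\bX(\bB_1\bB_1^*)-\bX(\bB_2\bB_2^*)}_*\le\frac1{3\sqrt3}\frac{M^3}{\alpha^2}\norm{\bQ}^{1/2}\norm{\bQ}_*\norm{\bB_1-\bB_2}.
$$
\item For all bounded $\bG,\bD\ge0$ and all $n\ge1$,
$$
 \frac1{n!}\norm{\frac{d^n}{ds^n}\bX(\bG+s\bD)\Big|_{s=0}}_*\le C_n\frac{M^{2n+2}}{\alpha^{2n+1}}\norm{\bQ}^n\norm{\bQ}_*\norm{\bD}^n .
$$
\end{enumerate}
\end{theorem}
\begin{proof}
Normalize the system. For self-adjoint $\bD$, \eqref{eq:dX} gives $\pm\bd\bX_\bG(\bD)\le-\norm{\bD}\bd\bX_\bG(\bI)$. By \eqref{eq:dom}, \eqref{eq:weights}, and Lemma \ref{lem:first},
$$
 \norm{\bd\bX_\bG(\bD)}_*\le\tfrac{27}{128}M^4\norm{\bQ}_*\norm{\bD}.
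$$
Integration along the segment from $\bG_2$ to $\bG_1$ proves (a).

For (b), put $\Delta:=\bB_1-\bB_2$, $\bB:=\bB_2+s\Delta$, and $\bG:=\bB\bB^*$. The derivative of $\bG$ in $s$ is $\bD:=\bB\Delta^*+\Delta\bB^*$. The arithmetic-geometric mean inequality gives
$$
 \pm\bD\le\frac{2\norm\Delta}{\sqrt3\,M}\left(\tfrac34\bI+M^2\bG\right).
$$
The same argument, now with the second estimate of Lemma \ref{lem:first}, yields $\norm{\bd\bX_\bG(\bD)}_*\le M^3\norm{\bQ}_*\norm\Delta/(3\sqrt3)$. We integrate over $0\le s\le1$.

For (c), we may assume that $\norm{\bD}=1$. Up to the sign $(-1)^n$, the $n$th Taylor coefficient is the nonnegative operator $M^{2n}\bO^*\cR_\bG^{1/2}\bK^n\cR_\bG^{1/2}\bO$. Its trace against $\bW$ is $M^{2n+2}\omega\int x^n\,d\nu$. Lemma \ref{lem:measure} and \eqref{eq:weights} complete the proof.
\end{proof}

\section{Extremal Systems}\label{sec:extremal}
The proof of Lemma \ref{lem:key} discards nothing when $v$ is a multiple of $e^{-at}$. To approach equality, we therefore need an optimal output that decays more slowly than the uncontrolled system. We obtain one from modes that are weakly observed and strongly actuated.

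In this section $L^2:=L^2(\mathbb R_+;\mathbb C)$ and $f_a(t):=e^{-at}$. We write $\bT_\chi$ for causal convolution with $\chi\in L^1(\mathbb R_+)$, and set $\bE:=\bT_{f_1}$. If $\partial$ denotes differentiation with domain $H^1(\mathbb R_+)$, then $\bT_{f_\mu}^*=(\mu-\partial)^{-1}$ for $\mu>0$. In particular, $\bE^*f_a=f_a/(1+a)$.

\subsection{The Construction}\label{sec:construction}
Fix $M\ge1$, numbers $1=\mu_1<\dots<\mu_k$, and a function $\chi=\sum_{j=1}^k\kappa_jf_{\mu_j}$ with $\kappa_j\in\mathbb C$. Choose unit vectors $e_1,z\in\mathbb C^2$ with $(z,e_1)=1/M$. Then $\bP:=Me_1z^*$ is an idempotent of norm $M$ that fixes $e_1$. Let $e_2,\dots,e_k$ be the standard basis of $\mathbb C^{k-1}$. For $N\ge1$, define $\bA$ on $H=\mathbb C^2\oplus\mathbb C^{k-1}$ by
$$
 \bA^*:=\left[-\bP-N(\bI-\bP)\right]\oplus\operatorname{diag}(-\mu_2,\dots,-\mu_k).
$$
On the first summand, $\bS^*(t)=e^{-t}[(1-\theta)\bP+\theta\bI]$ with $\theta=e^{-(N-1)t}\in(0,1]$. Hence $\bA\in\cA(M,1)$. With $\rho:=(1+(k-1)N^{-2})^{-1/2}$, set
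$$
 c:=\rho\Big(e_1+\frac1N\sum_{j\ge2}e_j\Big),\qquad
 b:=\frac1\rho\Big(\kappa_1e_1+N\sum_{j\ge2}\kappa_je_j\Big),\qquad
 \bQ:=cc^*,\qquad\bW:=zz^* .
$$
The system is normalized, $\omega=1$, and
\begin{equation}\label{eq:kernels}
 (c,\bS^*(t)b)=\chi(t),\qquad (c,\bS^*(t)z)=Mk_N(t),\qquad k_N:=\rho\left[f_1-(1-M^{-2})f_N\right].
\end{equation}
As $N\to\infty$, $k_N\to f_1$ in both $L^1$ and $L^2$, so $\bT_{k_N}\to\bE$ in norm.

All outputs are multiples of $c$, and we identify them with elements of $L^2$. Then $y_0=k_N$, and \eqref{eq:kernels} says that
\begin{equation}\label{eq:channels}
 M\bF(bu)=\bT_\chi u,\qquad \bF(zu)=\bT_{k_N}u\qquad\text{for all }u\in L^2 .
\end{equation}

When $M=1$, the generator can be prescribed. Let $\bA\le-\bI$ be any self-adjoint operator that has orthonormal eigenvectors $e_1,\dots,e_k$ with eigenvalues $-\mu_1,\dots,-\mu_k$, and take $z=e_1$. Then \eqref{eq:kernels} and \eqref{eq:channels} hold unchanged.

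\subsection{The High-Gain Limit}
Let $\pi$ be a polynomial of degree $n\ge1$ whose zeros lie in the open left half-plane. The solutions of $\pi(\partial)y=0$ form an $n$-dimensional subspace $\mathcal N_\pi\subset L^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal N_\pi$, and let $\nu_\pi$ be the spectral measure of $\Pi\bE\bE^*\Pi$ at $\Pi f_1$.

\begin{lemma}\label{lem:limit}
For any $M\ge1$ and any $1=\mu_1<\dots<\mu_{n+1}$, the measure $\nu_\pi$ is a weak limit of response measures of the systems above, with $\bG$ of rank one and $\bD=zz^*$. For a prescribed self-adjoint generator, one may take either $\bD=zz^*$ or $\bD=\bI$.
\end{lemma}
\begin{proof}
Define $\chi$ through the partial fraction expansion
$$
 \frac{\pi(\lambda)}{\prod_{j=1}^{n+1}(\mu_j-\lambda)}=\sum_{j=1}^{n+1}\frac{\overline{\kappa_j}}{\mu_j-\lambda}.
$$
Then $\bT_\chi^*=\pi(\partial)\prod_j(\mu_j-\partial)^{-1}$. Each $\mu_j-\partial$ maps $\mathcal N_\pi$ onto itself, so $\ker\bT_\chi^*=\mathcal N_\pi$.

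Take $\bG=g\,bb^*$. By \eqref{eq:channels}, $\cR_\bG=(\bI+g\bT_\chi\bT_\chi^*)^{-1}$, which does not depend on $N$. The spectral theorem shows that $\cR_\bG^{1/2}\to\Pi$ strongly as $g\to\infty$. For $\bD=zz^*$, we have $\bF\bD\bF^*=\bT_{k_N}\bT_{k_N}^*\to\bE\bE^*$ in norm as $N\to\infty$. In the self-adjoint case the same limit holds for $\bD=\bI$, because
$$
 \bF\bF^*=\rho^2\Big(\bE\bE^*+N^{-2}\sum_{j\ge2}\bT_{f_{\mu_j}}\bT_{f_{\mu_j}}^*\Big).
$$
Thus, as $g,N\to\infty$, the contractions $\bK$ converge strongly to $\Pi\bE\bE^*\Pi$ and $\xi\to\Pi f_1$. All moments $(\xi,\bK^m\xi)$ converge, and on $[0,1]$ this implies weak convergence.
\end{proof}

\subsection{Optimality of the Constants}
A single zero is enough to match every bound of \S\ref{sec:upper}.

\begin{theorem}\label{thm:sharp}
Fix $M\ge1$, $\alpha>0$, and either choice of $\norm{\cdot}_*$. None of the constants $27/128$, $1/(3\sqrt3)$, and $C_n$ in Theorem \ref{thm:upper} can be reduced, even if $\dim H=3$ and $\bQ$ has rank one.

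For $M=1$, the constants remain optimal for each fixed self-adjoint $\bA\le-\alpha\bI$ having $-\alpha$ as an eigenvalue, provided that $\bA$ has a second, distinct eigenvalue in cases (a) and (c), and an unbounded set of eigenvalues in case (b).
\end{theorem}
\begin{proof}
By scaling, it suffices to treat normalized systems. Both norms of an operator $\bT$ are at least $|(z,\bT z)|$, and $\norm{\bQ}_*=1$ in our examples. We may therefore work with $\Phi$.

Let $\pi(\lambda)=\lambda+a$ with $a>0$. Then $\mathcal N_\pi$ is spanned by the unit vector $\sqrt{2a}f_a$, so $\nu_\pi$ is a mass $2a/(1+a)^2$ at the point $(1+a)^{-2}$. Its $n$th moment is $2a/(1+a)^{2n+2}$, which equals $C_n$ when $a=1/(2n+1)$. Lemma \ref{lem:limit} and \eqref{eq:response} show that (c) is optimal. The case $n=1$ shows that (a) is optimal.

For (b), let $k=2$ and $\mu:=\mu_2$. Take $\chi:=\sqrt3\,\mu(f_\mu-f_\mu*f_1)$, which is a linear combination of $f_1$ and $f_\mu$. Regard $\bB_s:=b+sz$ as an element of $\sL(\mathbb C;H)$. By \eqref{eq:channels},
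$$
 -\frac d{ds}\Phi(\bB_s\bB_s^*)\Big|_{s=0}=2M^3\operatorname{Re}(\bT_\chi^*y,\bT_{k_N}^*y),
 \qquad y:=(\bI+\bT_\chi\bT_\chi^*)^{-1}k_N .
$$
Let $N,\mu\to\infty$. The contractions $\mu\bT_{f_\mu}$ and their adjoints tend strongly to $\bI$. Hence $\bT_\chi$ and $\bT_\chi^*$ remain bounded and tend strongly to $\bT:=\sqrt3(\bI-\bE)$ and $\bT^*$. It follows that $y\to y_\infty:=(\bI+\bT\bT^*)^{-1}f_1$.

We have $\bE^*f_{1/2}=\frac23f_{1/2}$ and $\bE f_{1/2}=2f_{1/2}-2f_1$. Therefore $\bT^*f_{1/2}=f_{1/2}/\sqrt3$ and $(\bI+\bT\bT^*)f_{1/2}=2f_1$. So $y_\infty=\frac12f_{1/2}$, and the displayed derivative tends to
$$
 2M^3\cdot\frac1{\sqrt3}\cdot\frac23\norm{y_\infty}^2=\frac{M^3}{3\sqrt3}. \qedhere
$$
\end{proof}

In particular, all of the constants are optimal for the Dirichlet Laplacian on any bounded domain, with $\alpha$ its first eigenvalue.

\begin{remark}
The smallest example is
$$
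 \bA=\begin{pmatrix}-1&0\\0&-2\end{pmatrix},\quad
 \bQ=\frac1{N^2+1}\begin{pmatrix}N^2&N\\N&1\end{pmatrix},\quad
 \bG=N\begin{pmatrix}16&-28N\\-28N&49N^2\end{pmatrix},\quad
 \bD=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
$$
The transfer function of this device is a multiple of $(1-3\lambda)/((\lambda+1)(\lambda+2))$, and the upper left entry of $-\bd\bX_\bG(\bD)$ tends to $27/128$ as $N\to\infty$. The estimate \eqref{eq:cheung} would bound it by $16/128$.
\end{remark}

\subsection{All Cost Curves in the Case $M=1$}
By allowing more zeros, we can describe the whole range of possible behavior. A \emph{cost curve} is a function
$$
 s\mapsto(z,\bX(\bG+s\bI)z),\qquad s\ge0,
$$
where $\bA\in\cA(1,1)$, $\norm{\bQ}=\norm z=1$, and $\bG\ge0$ is bounded. The scalar system $\bA=-1$, $\bQ=1$, $\bG=0$ has the cost curve $1/(1+\sqrt{1+s})$.

We use the following case of the factorization theorem for nonnegative matrix polynomials \cite[Chapter 12]{glr}. If $\bK_1,\bK_0$ are Hermitian $n\times n$ matrices and $t^2\bI-t\bK_1+\bK_0\ge0$ for all real $t$, then this polynomial equals $(t\bI-\bZ^*)(t\bI-\bZ)$ for some complex $n\times n$ matrix $\bZ$.

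\begin{theorem}\label{thm:curves}
A function on $[0,\infty)$ is a pointwise limit of a sequence of cost curves if and only if it equals $\varphi_\nu$ for a finite nonnegative measure $\nu$ on $[0,1]$ that satisfies \eqref{eq:scalar} for all $s>-1$.

Every such limit can be obtained with $\bQ$ and $\bG$ of rank one, and with any fixed self-adjoint $\bA\le-\bI$ that has infinitely many distinct eigenvalues, one of which is $-1$.
\end{theorem}
\begin{proof}
By \eqref{eq:response}, a cost curve has the form $\varphi_\nu$, and Lemma \ref{lem:measure} gives \eqref{eq:scalar} for $-1<s\le0$. Let $s>0$ and $r:=\sqrt{1+s}$. In the problem \eqref{eq:lqr} for $\bX(s\bI)$, the feedback $u=-(r-1)s^{-1/2}\zeta$ gives $\norm{\zeta(t)}\le e^{-rt}$. Since $\bX(\bG+s\bI)\le\bX(s\bI)$, we obtain
$$
 \varphi_\nu(s)\le\frac{1+(r-1)^2/s}{2r}=\frac1{1+r}.
$$
The measures satisfying \eqref{eq:scalar} for all $s>-1$ have mass at most $1/2$ and form a weakly compact set. This proves necessity.

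For sufficiency, by Lemma \ref{lem:limit} it is enough to approximate $\nu$ weakly by measures $\nu_\pi$. The zero measure is obtained from $\pi(\lambda)=\lambda+a$ as $a\to0$, so assume that $\nu\ne0$. Letting $s\to\infty$ in \eqref{eq:scalar} shows that $\nu(\{0\})=0$.

Let $\bK$ be multiplication by $x$ on $L^2(\nu)$, and let $\xi$ be the constant function $1$. We claim that
\begin{equation}\label{eq:pencil}
 t(2-t)\bK+t\,\xi\xi^*\le\bI\qquad\text{for all }t\in\mathbb R .
\end{equation}
For $t>1$, put $s:=t(t-2)>-1$. Then \eqref{eq:scalar} reads $(\xi,(\bI+s\bK)^{-1}\xi)\le1/t$, and the Cauchy--Schwarz inequality gives \eqref{eq:pencil}. The case $t=1$ follows by continuity, and it implies the cases $0\le t<1$. For $t<0$, the left side is nonpositive.

Now partition $[0,1]$ into finitely many intervals, and compress \eqref{eq:pencil} to the span of their indicator functions, which contains $\xi$. This moves the mass of each interval to its barycenter, and the resulting measures converge weakly to $\nu$ as the mesh tends to zero. We may therefore assume that \eqref{eq:pencil} holds on $\mathbb C^n$, that $\bK$ is diagonal with distinct positive entries, and that no entry of $\xi$ vanishes. We show that in this case $\nu=\nu_\pi$ for some $\pi$.

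Replacing $t$ by $1/t$ in \eqref{eq:pencil} gives $t^2\bI-t(2\bK+\xi\xi^*)+\bK\ge0$ on $\mathbb R$. The factorization theorem provides a matrix $\bZ$ with
$$
 \bZ^*\bZ=\bK,\qquad\bZ+\bZ^*=2\bK+\xi\xi^* .
$$
It is invertible. Setting $\bY:=\bI-\bZ^{-1}$ and $h:=(\bZ^*)^{-1}\xi$, we find that
\begin{equation}\label{eq:defect}
 \bY+\bY^*=-hh^* .
\end{equation}
Suppose that $\bY v=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda\ge0$. Then \eqref{eq:defect} gives $h^*v=0$ and $\bY^*v=-\lambda v$. So $v$ is an eigenvector of $\bZ$ and of $\bZ^*$, hence of $\bK$, and $\xi^*v=h^*\bZ v=0$. This is impossible, since the eigenvectors of $\bK$ are coordinate vectors. The characteristic polynomial $\pi$ of $\bY$ therefore has all its zeros in the open left half-plane.

Define $\bV:\mathbb C^n\to L^2$ by $(\bV v)(t):=h^*e^{t\bY}v$. By \eqref{eq:defect}, $\frac d{dt}\|e^{t\bY}v\|^2=-|(\bV v)(t)|^2$, so $\bV$ is an isometry. By the Cayley--Hamilton theorem and a dimension count, its range is $\mathcal N_\pi$. Since $\int_0^\infty e^{-t}e^{t\bY}dt=\bZ$, we have $\bE^*\bV=\bV\bZ$ and $(f_1,\bV v)=h^*\bZ v=\xi^*v$. Thus $\bV^*\bE\bE^*\bV=\bK$ and $\bV^*f_1=\xi$, which means that $\nu=\nu_\pi$.
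\end{proof}

\section{The Threshold for Control Penalized Trace Minimization}\label{sec:problem1}
\subsection{Problem Statement}
Let $\bA\in\cA(M,\alpha)$. Let $p\mapsto\bG_p\ge0$ be Fr\'echet differentiable from $\sP$ to $\sL(H)$, and suppose that for some $L>0$,
\begin{equation}\label{eq:L}
 \norm{\bd\bG_{p_1}(v)-\bd\bG_{p_2}(v)}\le L\norm{p_1-p_2}\norm v\qquad\text{for all }p_1,p_2,v\in\sP .
\end{equation}
We minimize $\mathcal J_\beta(p)=\Phi(\bG_p)+\frac\beta2\norm p^2$ over $\sP$. The equation $\bd\mathcal J_\beta(p)=0$ is the first-order optimality system of \cite[\S4]{cheung} with the primal and dual variables eliminated. We will see that the critical penalty is
$$
 \beta_*:=\frac{27}{128}\,\frac{M^4L}{\alpha^3}\norm{\bQ}\,\omega .
$$

\subsection{Uniqueness at and Above the Threshold}
Put $\ell(\bG):=-\bd\Phi_\bG(\bI)$. By \eqref{eq:dX}, $|\bd\Phi_\bG(\bD)|\le\ell(\bG)\norm{\bD}$ for self-adjoint $\bD$. Lemma \ref{lem:first}, after rescaling, says that $L\,\ell(\bG)<\beta_*$ for every $\bG\ge0$. By \eqref{eq:L},
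$$
 \norm{\bG_{p+v}-\bG_p-\bd\bG_p(v)}\le\tfrac L2\norm v^2 ,
$$
and the convexity of $\Phi$ gives $\Phi(\bG_{p+v})\ge\Phi(\bG_p)+\bd\Phi_{\bG_p}(\bG_{p+v}-\bG_p)$. Combining these facts, we obtain for $v\ne0$
\begin{equation}\label{eq:convex}
 \mathcal J_\beta(p+v)-\mathcal J_\beta(p)-\bd\mathcal J_\beta(p)v\ge\frac{\beta-L\,\ell(\bG_p)}2\norm v^2>\frac{\beta-\beta_*}2\norm v^2 .
\end{equation}
If $\beta\ge\beta_*$, then $\mathcal J_\beta$ is strictly convex. It is also continuous and bounded below by $\frac\beta2\norm p^2$, so it attains its minimum. By \eqref{eq:convex}, the minimizer is the only stationary point.

\subsection{Prescribed Minimizers Below the Threshold}\label{sec:below}
Fix $M\ge1$ and $\alpha,L,q,w>0$. For rank-one operators $\bQ$ and $\bW$ of norms $q$ and $w$, we have $\beta_*=27M^4Lq^2w/(128\alpha^3)$. Let $0<\beta<\beta_*$, and let $\Sigma\subset\mathbb R^d$ be nonempty and compact.

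Rescaling the example in the proof of Theorem \ref{thm:sharp} gives $\bA\in\cA(M,\alpha)$ on $\mathbb C^3$, such operators $\bQ$ and $\bW$, an operator $\bG_0\ge0$, and a rank-one orthogonal projection $\bD$ for which
$$
 \ell_0:=-\bd\Phi_{\bG_0}(\bD)>\beta/L .
$$
This inequality survives the addition of a small positive multiple of $\bD$ to $\bG_0$. We may thus assume that $\bG_0+s\bD\ge0$ for all $s$ near $0$. The smooth function $f(s):=\Phi(\bG_0+s\bD)$ has $f'(0)=-\ell_0$, so it has a smooth local inverse.

We next cut off the penalty. Choose a smooth, compactly supported $\sigma:[0,\infty)\to[0,\infty)$ with $|\sigma'|\le1$ and with $\sigma(t)=t$ for $t\le1+\max_{p\in\Sigma}|p|$. For $\delta>0$, set
$$
 \eta(p):=\int_0^{|p|}\sigma(t)\,dt-\delta\vartheta_\Sigma(p).
$$
This function is smooth and bounded, and so are its derivatives. It satisfies $\eta(p)\le|p|^2/2$, with equality exactly on $\Sigma$. The Hessian of the integral has eigenvalues $\sigma'(|p|)$ and $\sigma(|p|)/|p|$, both in $[-1,1]$. We can therefore fix $\delta$ so small that $\beta\sup\norm{\nabla^2\eta}<L\ell_0$.

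For small $r>0$, define
$$
 s_r(p):=f^{-1}\left(f(0)-\beta r^2\eta(p/r)\right).
$$
As $r\to0$, the chain rule gives, uniformly in $p$,
$$
 s_r=O(r^2),\qquad\nabla s_r=O(r),\qquad\nabla^2s_r(p)=\frac\beta{\ell_0}(\nabla^2\eta)(p/r)+O(r^2).
$$
Fix $r$ so small that $\bG_0+s_r(p)\bD\ge0$ for all $p$ and $\sup\norm{\nabla^2s_r}<L$.

It remains to make the family regular. Enlarge the state space to $\mathbb C^3\oplus L^2(\mathbb R^d)$, extend $\bA$ by $-\alpha\bI$, extend $\bQ$ and $\bW$ by zero, and set
$$
 \bG_p:=\left(\bG_0+s_r(p)\bD\right)\oplus\varepsilon\,\psi_p\psi_p^* .
$$
For small $\varepsilon>0$, this family is regular and satisfies \eqref{eq:L}, even with the trace norm on the left. The solution of \eqref{eq:are} is the solution on $\mathbb C^3$ extended by zero. Hence
$$
 \mathcal J_\beta(p)=f(s_r(p))+\frac\beta2|p|^2=f(0)+\beta r^2\left[\tfrac12|p/r|^2-\eta(p/r)\right],
$$
which is minimal exactly on $r\Sigma$. We have proved the following.

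\begin{theorem}\label{thm:threshold}
Let $M\ge1$ and $\alpha,L>0$.
\begin{enumerate}[(a)]
\item Assume that $\bA\in\cA(M,\alpha)$, that $\bQ,\bW\ge0$ satisfy $0<\omega<\infty$, and that $\bG_p\ge0$ satisfies \eqref{eq:L}. If $\beta\ge\beta_*$, then $\mathcal J_\beta$ is strictly convex and has exactly one stationary point, which is its global minimizer. If $\beta>\beta_*$, it is $(\beta-\beta_*)$-strongly convex.
\item Let $q,w>0$ and $0<\beta<27M^4Lq^2w/(128\alpha^3)$, and let $\Sigma\subset\mathbb R^d$ be nonempty and compact. There are $\bA\in\cA(M,\alpha)$, rank-one operators $\bQ,\bW\ge0$ of norms $q,w$, and a regular family on $\mathbb R^d$ satisfying \eqref{eq:L}, such that the set of global minimizers of $\mathcal J_\beta$ is $r\Sigma$ for some $r>0$.
\end{enumerate}
\end{theorem}

Part (a) confirms the qualitative conclusion of \cite[Theorem 2]{cheung}, namely that a large penalty forces uniqueness. The condition given there involves powers of $M$ up to $M^{14}$, as well as bounds on $\bG_p$ and $\bd\bG_p$.

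\begin{remark}\label{rem:gain}
The examples in (b) may have a large gain $\sup_p\norm{\bG_p}_1$. Limiting the gain can lower the threshold only by a bounded factor. Indeed, if we take $\bG=0$ in \S\ref{sec:construction}, the first moment of the response measure tends to $\norm{\bE^*f_1}^2=1/8$. The construction of \S\ref{sec:below} then works for every $0<\beta<\frac{16}{27}\beta_*$, with $\sup_p\norm{\bG_p}_1$ as small as we please.
\end{remark}

\section{Non-Uniqueness Under a Control Constraint}\label{sec:problem2}
\subsection{Problem Statement}
Fix $\gamma>0$. We consider the minimization of $\widetilde{\mathcal J}_\beta$, together with the exactly constrained problem
\begin{equation}\label{eq:exact}
 \min_p\ \Phi(\bG_p)\quad\text{subject to}\quad\tr(\bG_p)=\gamma .
\end{equation}
Uniqueness for these problems is asserted in \cite[Theorem 3 and Corollary 1]{cheung} when $\alpha$ and $\beta$ are large enough. The difficulty is that the penalty vanishes when a device of fixed strength $\gamma$ is moved, and so it supplies no convexity.

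\subsection{Prescribed Minimizers for All Decay Rates}
Let $\Sigma\subset\mathbb R^d$ be nonempty and closed. On $H=\mathbb C\oplus L^2(\mathbb R^d)$, put $e:=(1,0)$ and
$$
 \theta(p):=\frac\pi4+\frac\pi8\vartheta_\Sigma(p),\qquad
 b_p:=\left(\cos\theta(p),\ \sin\theta(p)\,\psi_p\right),\qquad
 \bG_p:=\gamma\,b_pb_p^* .
$$
Then $\tr(\bG_p)=\gamma$ for every $p$. Since $\cos\theta$ and $\sin\theta$ are positive, $\bG_p$ determines $\psi_p$, and hence $p$. Since $\psi_p$ is orthogonal to its first derivatives,
$$
 \norm{\bd\bG_p(v)}_2^2\ge2\gamma^2\sin^2\theta(p)\norm{v\cdot\nabla\psi}^2\ge\gamma^2\norm{v\cdot\nabla\psi}^2 .
$$
The family is smooth with bounded derivatives, so it is regular.

Take $\bA=-\alpha\bI$, $\bQ=q\,ee^*$, and $\bW=w\,ee^*$. The operator $x\,ee^*$ solves \eqref{eq:are} exactly when $2\alpha x+\gamma\cos^2\theta(p)\,x^2=q$. Therefore
$$
 \widetilde{\mathcal J}_\beta(p)=\Phi(\bG_p)=\frac{qw}{\alpha+\sqrt{\alpha^2+q\gamma\cos^2\theta(p)}} .
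$$
This is a strictly increasing function of $\theta(p)\in[\pi/4,3\pi/8]$, and $\theta(p)=\pi/4$ exactly on $\Sigma$. We have proved the following.

\begin{theorem}\label{thm:constraint}
Let $\gamma>0$, and let $\Sigma\subset\mathbb R^d$ be nonempty and closed. There are a regular family of rank-one operators $\bG_p$ of trace $\gamma$ and a unit vector $e$ with the following property. For all $\alpha,q,w>0$ and $\beta\ge0$, with $\bA=-\alpha\bI$, $\bQ=q\,ee^*$, and $\bW=w\,ee^*$, the set of minimizers of $\widetilde{\mathcal J}_\beta$ and the set of solutions of \eqref{eq:exact} are both equal to $\Sigma$.
\end{theorem}

Thus taking $\alpha$ and $\beta$ large, or $\bQ$, $\bW$, and $\gamma$ small, does not give the uniqueness asserted in \cite[Theorem 3 and Corollary 1]{cheung}. Some further hypothesis is needed, such as the special design space and generic data of \cite{belabbas}.

\section{Discussion}\label{sec:discussion}
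For an exponentially stable system with bounded coefficients, the open-loop constants $M$ and $\alpha$ and the size of $\bQ$ control the sensitivity of the Riccati solution to the device, whatever the gain. Feedback can raise the worst-case sensitivity to $\bG$ above its worst-case value at $\bG=0$, but only by the factor $27/16$. The resulting constant is the exact worst-case penalty for uniqueness in the control penalized problem. Above that penalty the problem is strongly convex, so a local method cannot stop at a spurious stationary point.

We leave three questions open. If a bound on $\sup_p\norm{\bG_p}_1$ is prescribed, Remark \ref{rem:gain} places the threshold between $\frac{16}{27}\beta_*$ and $\beta_*$ but does not determine it. Theorem \ref{thm:upper}(c) does not cover higher derivatives in indefinite directions. Finally, Theorem \ref{thm:curves} is restricted to $M=1$ and to the direction $\bD=\bI$. In the general case we have proved \eqref{eq:scalar} only for $s\le0$, and we do not know which measures occur.

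\end{document}
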